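# An Elementary Proof of the Convergence Bounds for the Embedded Trees Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Wainwright, Sudderth, and Willsky for the embedded trees algorithm. For a single tree and a symmetric positive semidefinite cutting matrix, the theorem guarantees convergence and bounds the rate from both sides. We obtain the upper bound from one inner product, and the lower bound from one sign change of a scalar function. In contrast to the standard variational argument, the proof needs no matrix square root, change of inner product, or maximum principle for generalized eigenvalues. Both steps are classical, and the simplification lies in needing nothing else.

## 1 Introduction

Estimating a Gaussian process on a graph amounts to solving a positive definite linear system, which is inexpensive when the graph is a tree. The embedded trees (ET) algorithm of Wainwright, Sudderth, and Willsky [1] handles graphs with cycles by adding a cutting matrix that cancels some edges, and then correcting for this change iteratively. The main theorem of [1] treats a fixed symmetric positive semidefinite cutting matrix. It places the convergence rate between two explicit numbers, both less than one.

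The theorem is stated in [1] without proof, as an adaptation of Axelsson's eigenvalue bounds for preconditioned matrices [2]. The algorithm was studied further by Sudderth [3]. Chandrasekaran, Johnson, and Willsky [4] later proved convergence for arbitrary sequences of subgraphs, under the different hypothesis of walk-summability.

This paper proves the theorem of [1] in full, with the same hypotheses and constants. We first fix notation and recall the shortest earlier argument that we know, which rests on an exact formula for the rate. We then show that this formula can be bypassed. The upper bound can be checked on each eigenvalue separately, and the lower bound only requires finding some eigenvalue in a given interval.

## 2 Matrix splitting fundamentals

### 2.1 Problem formulation

Let $x \sim \mathcal N(0,P)$ be observed through $y = Cx + v$, with independent noise $v \sim \mathcal N(0,R)$ and with $P$ and $R$ positive definite. The conditional mean $\widehat x$ solves $Q\widehat x = C^TR^{-1}y$, where

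$$Q \triangleq P^{-1} + C^TR^{-1}C$$

is symmetric positive definite. Given a cutting matrix $K$, set $M \triangleq Q+K$. The single-tree iteration is

$$M\widehat x^{\,n} = K\widehat x^{\,n-1} + C^TR^{-1}y. \qquad (1)$$

Each step multiplies the error by $M^{-1}K$. The convergence rate is therefore the spectral radius $\rho(M^{-1}K)$, the largest modulus of an eigenvalue.

We use one basic fact about eigenvalues: for a real symmetric matrix $A$ and a real or complex unit vector $z$,

$$\lambda_{\min}(A) \le z^*Az \le \lambda_{\max}(A). \qquad (2)$$

It implies that $\lambda_{\min}$ is continuous on symmetric matrices. Indeed, taking $z$ to be an eigenvector for $\lambda_{\min}(B)$ gives $\lambda_{\min}(A) \le \lambda_{\min}(B) + \|A-B\|_2$, and the roles of $A$ and $B$ can be exchanged.

### 2.2 Earlier approaches

Since $M^{-1}K$ need not be symmetric, (2) does not apply to it. The standard remedy has three steps:

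1. Construct the square root $M^{1/2}$, or a Cholesky factor.
2. Note that $M^{-1}K$ is similar to $M^{-1/2}KM^{-1/2}$, which is positive semidefinite when $K$ is.
3. Apply Rayleigh's principle to that matrix and change variables, obtaining

$$\rho(M^{-1}K) = \max_{z \neq 0} \frac{z^TKz}{z^TKz + z^TQz}. \qquad (3)$$

Estimating this quotient then proves the theorem. One can also reach (3) by working in the inner product defined by $M$, or by locating a maximizer through compactness and differentiating there. Support theory for preconditioners [5] uses the equivalent description of (3) as the least $t$ for which $tM-K$ is positive semidefinite.

The proof below uses two other known devices instead. The first, pairing an eigenvalue equation with its own eigenvector, is familiar from the usual proof of the Householder–John convergence theorem. The second is to find a singular matrix on a segment of symmetric matrices by the intermediate value theorem.

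The closest use of the second device that we know is due to Wathen [6]. He shows in this way that if $A$ and $M$ are invertible real symmetric matrices of different inertia, then $M^{-1}A$ has a negative eigenvalue. The related fact that an extreme eigenvalue of $tM-K$ vanishes at an extreme generalized eigenvalue underlies preconditioned Lanczos methods [7]. None of these results is assumed below.

## 3 Convergence of the single-tree iteration

### 3.1 Bounds on the rate

The following is Theorem 1 of [1].

**Theorem 1.** Let $Q$ and $K$ be real symmetric matrices of the same size, with $Q$ positive definite and $K$ positive semidefinite, and let $M = Q+K$. Then

$$\frac{\lambda_{\max}(K)}{\lambda_{\max}(K)+\lambda_{\max}(Q)} \;\le\; \rho(M^{-1}K) \;\le\; \frac{\lambda_{\max}(K)}{\lambda_{\max}(K)+\lambda_{\min}(Q)} \;<\; 1. \qquad (4)$$

*Proof.* Write $k = \lambda_{\max}(K) \ge 0$, $a = \lambda_{\min}(Q) > 0$, and $b = \lambda_{\max}(Q)$. The matrix $M$ is positive definite, hence invertible.

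*Upper bound.* Let $\lambda$ be any eigenvalue of $M^{-1}K$, with a possibly complex unit eigenvector $z$. Multiplying $Kz = \lambda Mz$ by $z^*$, and using $0 \le z^*Kz \le k$ and $z^*Qz \ge a$, gives

$$\lambda = \frac{z^*Kz}{z^*Kz + z^*Qz} \in \Big[\,0,\ \frac{k}{k+a}\,\Big].$$

*Lower bound.* Let $\ell = k/(k+b)$, and consider the continuous function $\varphi(t) = \lambda_{\min}(tM-K)$. For a real unit vector $u$ with $Ku = ku$,

$$\varphi(\ell) \le u^T(\ell M-K)u \le \ell(k+b)-k = 0, \qquad \text{whereas} \qquad \varphi(1) = a > 0.$$

Hence $\varphi(t)=0$ for some $t \in [\ell,1)$. Then $tM-K$ is singular, so $t$ is an eigenvalue of $M^{-1}K$, and $\rho(M^{-1}K) \ge t \ge \ell$. ∎

The second half of the proof uses semidefiniteness of $K$ only to know that $k \ge 0$ and that $M$ is invertible. The lower bound in (4) therefore also holds for every symmetric indefinite cutting matrix with $M$ invertible. The upper bound does not extend in this way: $Q = I$ and $K = \operatorname{diag}(1,-3/4)$ give $\rho(M^{-1}K) = 3$.

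### 3.2 Example

Consider a cycle on three nodes, and cut the edge between nodes 1 and 2:

$$Q = \begin{pmatrix} 2&1&1\\ 1&2&1\\ 1&1&2 \end{pmatrix}, \qquad K = \begin{pmatrix} 1&-1&0\\ -1&1&0\\ 0&0&0 \end{pmatrix}, \qquad M = \begin{pmatrix} 3&0&1\\ 0&3&1\\ 1&1&2 \end{pmatrix}.$$

Here $k=2$, $a=1$, and $b=4$, so Theorem 1 places the rate in $[1/3,\,2/3]$. The eigenvalues of $tM-K$ are $3t-2$, $t$, and $4t$, so $\varphi(t) = 3t-2$ on $[0,1]$. The sign change occurs at $t = 2/3$, and the upper bound is attained.

## 4 Discussion

We have proved the convergence guarantee and both rate bounds of [1], for a single symmetric positive semidefinite cutting matrix, from inequality (2) and the intermediate value theorem. The scalar estimates are the same ones that finish the variational proof. The three steps leading to (3) are replaced by a check of the sign of $\varphi$ at two points, and the iteration matrix is never symmetrized or diagonalized.

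The gain is modest, because the variational proof is already short. It is a gain in prerequisites: a reader who takes (3) as given can finish in as few lines as we do. That formula, however, contains the only nontrivial step of the theorem, namely the existence of a sufficiently large eigenvalue. The proof above establishes this step directly. Our comparison is with the arguments described in Section 2.2, and we have not compared it line by line with the texts of [2, 3].

## References

[1] M. J. Wainwright, E. B. Sudderth, and A. S. Willsky. Tree-based modeling and estimation of Gaussian processes on graphs with cycles. In *NIPS 13*, pages 661–667. MIT Press, 2001.

[2] O. Axelsson. Bounds of eigenvalues of preconditioned matrices. *SIAM J. Matrix Anal. Appl.*, 13:847–862, 1992.

[3] E. B. Sudderth. *Embedded trees: Estimation of Gaussian processes on graphs with cycles.* Master's thesis, MIT, February 2002.

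[4] V. Chandrasekaran, J. K. Johnson, and A. S. Willsky. Adaptive embedded subgraph algorithms using walk-sum analysis. In *NIPS 20*, 2007.

[5] M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen, and S. Toledo. Support-graph preconditioners. *SIAM J. Matrix Anal. Appl.*, 27:930–951, 2006.

[6] A. Wathen. A note on indefinite matrix splitting and preconditioning. arXiv:2412.01554, December 2024.

[7] A. Knyazev. Preconditioned eigensolvers. In Z. Bai et al., editors, *Templates for the solution of algebraic eigenvalue problems.* SIAM, Philadelphia, 2000.
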